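\documentclass{amsart}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\ppin}{\mathbb{P}_{\mathrm{in}}}
\newcommand{\ppout}{\mathbb{P}_{\mathrm{out}}}
\newcommand{\vin}{\mathrm{V}_{\mathrm{in}}}
\newcommand{\vout}{\mathrm{V}_{\mathrm{out}}}
\newcommand{\tin}{\tau_{\mathrm{in}}}
\newcommand{\tout}{\tau_{\mathrm{out}}}

\begin{document}

\title[Tomography of random walks on trees]
{Tomography of random walks on trees: a proof by the forward equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 Mathematics Subject Classification. Primary: 60J10, 90B10}


\begin{abstract}
Consider a known finite rooted tree whose leaves all lie at the same
depth, at least $2$, and a nondegenerate nearest neighbor Markov chain
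started at the root and killed at the leaves. We give a short proof
that the joint distributions of first hitting time and place for the
last two levels of the tree determine the transition probabilities.
This includes the network tomography theorem of de la Pe\~na, Gzyl and
McDonald, with their bound on the observation time. In place of their
decomposition of path space we use one forward equation, solved from
the leaves toward the root.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In network tomography one tries to learn how traffic is routed inside
a network from measurements made at its periphery. De la Pe\~na, Gzyl
and McDonald \cite{DGM2} studied a model in which the network is a
known finite tree $\Lambda$ and a packet, released at the root,
performs a random walk with unknown transition probabilities. They
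prolong the branches of $\Lambda$ until all of them end two levels
beyond the deepest vertex of $\Lambda$, and they call the resulting
tree $\Lambda'$ the \emph{$2$-spherical augmentation} of $\Lambda$.
Each of its last two levels carries detectors, which record when and
where the packet first reaches that level. These records identify the
walk (precise definitions are in Section 2):

\begin{theorem}[\cite{DGM2}]\label{introtheorem}
Let $\Lambda$ be a given finite rooted tree. Let $X$ be a simple
nondegenerate Markov chain on its $2$-spherical augmentation, started
at the root and killed at the outer boundary layer. The two joint
distributions of first hitting time and place, $\ppin$ for the inner
boundary layer and $\ppout$ for the outer one, determine the
transition probabilities of $X$.
\end{theorem}

The proof in \cite[Section 3]{DGM2}, which is the only earlier one we
know, extends an argument for chains on the integers \cite{DGM1}. It
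runs through seven lemmas. The paths that exit at a prescribed time
are partitioned according to their arrival time at the inner layer,
each class is truncated and its probability is factored, and a
distinguished family of paths is isolated to expose one unknown.

Our purpose is to give a proof that requires no classification of
paths. We follow a single quantity: the probability that the packet is
at $x$ at time $t$ \emph{and has already been detected at the inner
layer}. This quantity satisfies the forward equation of the chain. Its
source term is $\ppin$ and its values on the outer layer are $\ppout$.
Writing the equation once at a vertex and once at each of its children
gives two explicit formulas, \eqref{front} and \eqref{sideways}, which
carry out the reconstruction. They also yield the rational dependence
on the data and the time bound obtained in \cite{DGM2} (Corollary
\ref{algorithm}). The transition probabilities at the added vertices,
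which \cite{DGM2} takes as given, are recovered along with the others.

Two ingredients come from \cite{DGM2}: the induction toward the root,
and the attention paid to paths that run straight out to the inner
layer and straight back. Continuing a solution inward while reading
coefficients off its first arrival is the classical layer stripping
method of inverse scattering \cite{BB}, \cite{BLK}; a relative for
metric trees is the leaf peeling method of Avdonin and Kurasov
\cite{AK}. What we add is the choice of a quantity to which this
method applies directly. More recently, the discrete heat equation has
been used to recover random walks from first passage times on wider
classes of graphs \cite{BILL}, \cite{GLY}. The data in those papers
differ from ours, since the walk is started from every observed
vertex, whereas here it is started only at the root.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
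\section{Background and Notation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a finite tree with root $r$, the \emph{depth} $|x|$ of a vertex $x$
is its distance from $r$. The neighbors of $x$ of depth $|x|+1$ are
its \emph{children}, and they form the set $C(x)$. A vertex $x\neq r$
has exactly one other neighbor, its \emph{parent} $x^*$. A \emph{leaf}
is a vertex without children. The tree is \emph{spherical of radius
$N$} if every leaf has depth $N$.

Let $\Lambda$ be a finite rooted tree with at least one edge, and let
$R$ be the greatest depth of its vertices. Its \emph{$2$-spherical
augmentation} is obtained by attaching a path with $R+2-|v|$ edges to
each vertex $v$ of degree one. The result is spherical of radius
$R+2$, and we need no other property of it. From now on, then,
$\Lambda'$ is any finite spherical tree of radius $R+2$, where
$R\geq 0$. Its \emph{inner} and \emph{outer boundary layers} are
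\[
\vin=\{x:|x|=R+1\},\qquad \vout=\{x:|x|=R+2\}.
\]

\begin{definition}
A Markov chain $X$ on $\Lambda'$ with transition probabilities
$p_{xy}$ is \emph{simple and nondegenerate} if, for every
$x\notin\vout$, we have $p_{xy}>0$ exactly when $y$ is a neighbor of
$x$.
\end{definition}

We always take $X_0=r$. Let $\tin$ and $\tout$ be the first hitting
times of $\vin$ and $\vout$. The \emph{data} are the numbers
\[
\ppin(t,x)=\prob(\tin=t,\ X_t=x),\qquad
\ppout(t,x)=\prob(\tout=t,\ X_t=x).
\]
They are defined for all integers $t\geq0$ and all vertices $x$, and
each vanishes off its own layer. The chain must cross $\vin$ to reach
$\vout$, so its motion after time $\tout$ has no effect on the data.
We therefore \emph{kill} it: from time $\tout+1$ on, it stays in a
cemetery state outside the tree. Thus $p_{xy}=0$ for $x\in\vout$ and
every vertex $y$.

\begin{theorem}\label{maintheorem}
Let $\Lambda'$ be a given finite spherical tree of radius $R+2\geq2$,
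and let $X$ be a simple nondegenerate Markov chain on $\Lambda'$
started at the root. Then $\ppin$ and $\ppout$ determine $p_{xy}$ for
all $x\notin\vout$ and all $y$.
\end{theorem}

Taking $\Lambda'$ to be the $2$-spherical augmentation of $\Lambda$
gives Theorem \ref{introtheorem}, in both of the forms stated in
\cite[Theorems 1.1 and 2.4]{DGM2}.

The idea is already visible when $\Lambda$ is a star of radius $1$.
Let $r,a,b,c$ be the consecutive vertices of one arm of $\Lambda'$.
Then $p_{bc}=\ppout(3,c)/\ppin(2,b)$ and $p_{ba}=1-p_{bc}$. The chain
is at $b$ at time $4$ with probability $\ppout(5,c)/p_{bc}$. If it is
there, it is either reaching $\vin$ for the first time or returning to
it. Hence
\[
\frac{\ppout(5,c)}{p_{bc}}=\ppin(4,b)+\ppin(2,b)\,p_{ba}\,p_{ab}.
\]
Solving for $p_{ab}$ gives the formula for stars in
\cite[Section 2]{DGM2}. The general proof, which does not rely on this
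example, makes the same two-way split at every vertex and every time.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{maintheorem}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $t\geq0$ and a vertex $x$ of $\Lambda'$, set
\[
u_t(x)=\prob(\tin\leq t,\ X_t=x).
\]

\begin{lemma}\label{facts}
The function $u$ has the following properties.
\begin{enumerate}
\item If $x\in\vout$, then $u_t(x)=\ppout(t,x)$ for all $t$.
\item For every vertex $y$ and every $t\geq0$,
\begin{equation}\label{forward}
u_{t+1}(y)=\ppin(t+1,y)+\sum_{x}u_t(x)\,p_{xy},
\end{equation}
where $x$ runs over the neighbors of $y$.
\item If $x\notin\vout$, the least $t$ with $u_t(x)>0$ is $2R+2-|x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The killed chain is in $\vout$ only at time $\tout$, and by then
it has visited $\vin$.

(2) Split the event $\{\tin\leq t+1,\ X_{t+1}=y\}$ according to
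whether $\tin=t+1$ or $\tin\leq t$. The first case gives
$\ppin(t+1,y)$. The second gives the sum, by the Markov property at
time $t$.

(3) The chain needs at least $R+1$ steps to reach $\vin$, and at least
$R+1-|x|$ more to go from there to $x$. Because the tree is spherical,
there is a path that goes straight from $r$ through $x$ to $\vin$ and
straight back to $x$. It has exactly $2R+2-|x|$ steps, and it has
positive probability by nondegeneracy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maintheorem}]
Call a vertex $x$ \emph{known} if the data determine $u_t(x)$ for all
$t$ and $p_{xy}$ for all vertices $y$. The vertices of $\vout$ are
known, by Lemma \ref{facts}(1) and the killing convention. By downward
induction on depth, it suffices to show that a vertex $x\notin\vout$
is known once all deeper vertices are.

Put $n=2R+2-|x|$. By Lemma \ref{facts}(3) we have $u_n(x)>0$, and
$u_{n-1}(x^*)=0$ if $x\neq r$. So equation \eqref{forward} at $x$,
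with $t=n-1$, has no contribution from a parent:
\begin{equation}\label{front}
u_n(x)=\ppin(n,x)+\sum_{y\in C(x)}u_{n-1}(y)\,p_{yx}.
\end{equation}
At a child $y$ of $x$, equation \eqref{forward} reads
\begin{equation}\label{sideways}
u_t(x)\,p_{xy}=u_{t+1}(y)-\ppin(t+1,y)-\sum_{w\in C(y)}u_t(w)\,p_{wy}.
\end{equation}
Both right-hand sides involve only the data and known vertices. Thus
\eqref{front} determines the positive number $u_n(x)$, and then
\eqref{sideways} with $t=n$ determines $p_{xy}$ for every child $y$.
There is at least one child $y$, and $p_{xy}>0$, so \eqref{sideways}
now determines $u_t(x)$ for every $t$. Finally, if $x\neq r$, then
$p_{xx^*}=1-\sum_{y\in C(x)}p_{xy}$. Hence $x$ is known.
\end{proof}

Keeping track of the times used in this recursion gives the
quantitative statement of \cite[Corollary 3.8]{DGM2}.

\begin{corollary}\label{algorithm}
Under the hypotheses of Theorem \ref{maintheorem}, let
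$|x|=k\leq R+1$. The recursion above computes each $p_{xy}$ from the
data at times at most $3R+4-2k$, by finitely many arithmetic
operations in which every divisor is positive. In particular, all
these transition probabilities are rational functions of the data at
times at most $3R+4$.
\end{corollary}

\begin{proof}
We add to the induction the claim that $u_t(x)$ is computed in the
same way from the data at times at most $t+R+2-|x|$. This holds on
$\vout$, where the transition probabilities require no data. Let
$|x|=k\leq R+1$ and $n=2R+2-k$, so that $n+R+2-k=3R+4-2k$. For $t<n$
we have $u_t(x)=0$, and no data are needed. By the inductive
hypothesis, the right side of \eqref{front} uses times at most
$3R+2-2k$, and for $t\geq n$ the right side of \eqref{sideways} uses
times at most $t+R+2-k$. Taking $t=n$ gives the bound for the
$p_{xy}$, and then taking any $t\geq n$ gives the bound for $u_t(x)$.
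The only divisors at this step are $u_n(x)$ and $p_{xy}$ with
$y\in C(x)$.
\end{proof}

As observed in \cite{DGM2}, a statement of this kind yields consistent
estimators. Replace the finitely many data values by their empirical
frequencies over independent runs of the chain. The frequencies
converge almost surely, and the recursion is continuous at the true
data because its divisors are positive there. Its output therefore
converges almost surely to the true transition probabilities.

\end{document}
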